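\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\llcs}{\operatorname{lcs}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Largest Levenshtein Balls with Any Fixed Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Fixed Length Levenshtein (FLL) metric, the size of a ball depends on its center. Bar-Lev, Etzion, and Yaakobi determined the largest balls with radius one. We consider every radius $t$ and every alphabet size $q$. For $q>2t$ we find the exact maximum size for all lengths $n\ge t$, and all the centers attaining it for $n\ge 2t$. For fixed $2\le q\le 2t$ and $n\to\infty$, we show that the maximum falls below the same formula by $Cn^{2t-q+3/2}+O(n^{2t-q+1})$, with an explicit constant $C>0$. In particular, the largest binary ball has size $(n^{2t}-\sqrt2\,t^{3/2}n^{2t-1/2})/(t!)^2+O(n^{2t-1})$. The results extend to unequal positive numbers of deletions and insertions. Together with a theorem of Yu, Ge, and Schwartz, they give the maximum size of an anticode with fixed diameter $d\ge q$ up to $O(n^{d-q+1})$.
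\end{abstract}

\section{Introduction}

Deletions and insertions are among the typical errors in DNA storage, and bounds on codes that correct them rely on counting the words into which a given word can be turned. Two words of length $n$ over $\Z_q$ are at \emph{Fixed Length Levenshtein (FLL) distance} at most $t$ if $t$ deletions and $t$ insertions transform one into the other. The ball $L_t(\bfx)$ with radius $t$ consists of $\bfx$ and all the words that cannot appear with $\bfx$ in a $t$-deletion-correcting code. Its size varies with $\bfx$, so it is natural to ask for the extreme values.

Radius one is well understood. Sala and Dolecek~\cite{SD13} expressed $|L_1(\bfx)|$ through the runs and the alternating segments of $\bfx$. For $q>2$ the maximum is $(q-1)n^2-n+2$~\cite{SGD14,BEY23}. Bar-Lev, Etzion, and Yaakobi~\cite{BEY21,BEY23} found the exact binary maximum, which is $n^2-\sqrt2\,n^{3/2}+O(n)$. It is attained by words with about $\sqrt{n/2}$ alternating segments of almost equal lengths. They also found the minimum size for every radius. Later works treat the concentration of the size for radius one~\cite{WW22} and radius two~\cite{HY23}, and balls defined by one burst of deletions and one burst of insertions~\cite{XSG25}.

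For a fixed $t\ge2$, the maximum size is known to be $((q-1)^t/(t!)^2+o(1))n^{2t}$; see Yu, Ge, and Schwartz~\cite[Eq.~(2)]{YGS26}, who trace this estimate to work of Cullina, Kulkarni, and Kiyavash. It is also shown in~\cite{YGS26} that long periodic parts of the center make different edits produce the same word, and that the problem of the largest anticode reduces to that of the largest deletion-insertion sphere. To our knowledge, the lower order terms of the maximum size of a ball have not been determined for $t\ge2$.

We show that the difference between $q=2$ and $q>2$ at radius one is the first instance of a transition at $q=2t$. Let $P(n)$ be the explicit expression~\eqref{eq:P} below, with $t_1=t_2=t$. We prove that
\[
\max_{\bfx\in\Z_q^n}|L_t(\bfx)|=
\begin{cases}
P(n) & q>2t,\ n\ge t,\\
P(n)-\sqrt{2AB}\;n^{2t-q+3/2}+O(n^{2t-q+1}) & 2\le q\le 2t \text{ fixed},\ n\to\infty,
\end{cases}
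\]
where $A$ and $B$ are the positive constants in~\eqref{eq:AB}. In the first case, for $n\ge 2t$, the optimal centers are the words in which equal symbols are more than $2t$ positions apart. In the second case, each optimal center consists of $\Theta(\sqrt n)$ segments of period $q$, most of them of nearly the same length. The second case is asymptotic: for $t=1$ it recovers the expansion of~\cite{BEY21}, but not its exact formula.

The proofs use a Levenshtein automaton~\cite{SM02}, adapted to deletions and insertions. Touzet~\cite{T16} used such automata to compute the size of the neighborhood of a given word. We compare the automaton of $\bfx$, one step at a time, with a formal automaton that never meets two equal symbols. A symmetry of the latter gives an exact formula for $P(n)-|L_t(\bfx)|$.

Section~\ref{sec:prelim} contains the notation and the known results that we use. The exact formula is derived in Section~\ref{sec:formula}. Large alphabets are treated in Section~\ref{sec:large} and small alphabets in Section~\ref{sec:small}. Section~\ref{sec:anticodes} applies the results to anticodes.

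\section{Preliminaries}
\label{sec:prelim}

Let $\Z_q=\{0,1,\ldots,q-1\}$, where $q\ge2$. We write $\bfx_{[i,j]}=x_i\cdots x_j$, which is empty if $j<i$. The length of a longest common subsequence of $\bfx$ and $\bfy$ is $\llcs(\bfx,\bfy)$. Throughout, $t_1,t_2\ge1$ and $n\ge t_2$ are integers, and
\[
\tau\triangleq(t_1,t_2),\qquad T\triangleq t_1+t_2,\qquad n'\triangleq n+t_1-t_2 .
\]
Constants in asymptotic notation may depend on $q$ and $\tau$.

\begin{definition}
The {\bf deletion-insertion sphere} centered at $\bfx\in\Z_q^{n'}$ is the set of words obtained from $\bfx$ by $t_1$ deletions and $t_2$ insertions, that is,
\[
DI_\tau(\bfx)\triangleq\{\bfy\in\Z_q^n:\ \llcs(\bfx,\bfy)\ge n-t_2\}.
\]
For $\tau=(t,t)$ this is the {\bf FLL ball} $L_t(\bfx)$.
\end{definition}

Reversing $\bfx$ does not change $|DI_\tau(\bfx)|$.

\begin{definition}
A {\bf repeat} with {\bf gap} $k\ge1$ in $\bfx$ consists of two indices $i,i+k$ with $x_i=x_{i+k}$. A {\bf break} is the larger index of a repeat with gap at most $q-1$. Cutting $\bfx$ just before every break divides it into its {\bf cyclic segments}. We denote their number by $r$ and their lengths by $s_1,\ldots,s_r$.
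\end{definition}

Inside a cyclic segment, two symbols are equal if and only if their distance is a multiple of $q$. For $q=2$ the cyclic segments are the maximal alternating segments.

We extend $\bfx$ to all integer indices by adding symbols one at a time, each different from the nearest $q-1$ symbols already present. This creates no new repeat with gap at most $q-1$. Breaks and cyclic segments always refer to the original word.

A word of length $j-e$ has exactly
\begin{equation}\label{eq:ins}
\sum_{i=0}^{e}\binom ji(q-1)^i
\end{equation}
supersequences of length $j$~\cite{L01}. Let $f^\mu$ be the number of standard Young tableaux of shape $\mu$, and define
\begin{equation}\label{eq:P}
P(n)=P_{q,\tau}(n)\triangleq\sum_{m=n-t_2}^{n}\binom nm(q-n')^{n-m}\sum_{\mu}\frac{(f^\mu)^2}{m!}\prod_{(i,j)\in\mu}(n'+j-i).
\end{equation}
Here $\mu$ runs over the partitions of $m$ with at least $n-t_2$ parts, and $(i,j)$ is the box in row $i$ and column $j$. The number of terms is bounded in terms of $t_2$. Evaluating them gives $P_{q,(1,1)}(n)=(q-1)n^2-n+2$ and, for $n\ge3$,
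\begin{equation}\label{eq:P2}
P_{q,(2,2)}(n)=\binom n2^2(q-1)^2-\frac{n^2(3n-7)}2(q-1)+\frac{3n^2-5n+6}2 .
\end{equation}

\begin{lemma}\label{lem:RSK}
If the $n'$ symbols of $\bfx$ are distinct, then $|DI_\tau(\bfx)|=P(n)$.
\end{lemma}
\begin{IEEEproof}
Order the symbols of $\bfx$ by their positions. Suppose that exactly $m$ entries of $\bfy$ are symbols of $\bfx$. The other entries, with their positions, can be chosen in $\binom nm(q-n')^{n-m}$ ways. The value $\llcs(\bfx,\bfy)$ is the length of a longest strictly increasing subsequence of the $m$ entries. By Schensted's theorem and the hook-content formula~\cite[Ch.~7]{S99}, the number of words of length $m$ over $n'$ ordered symbols for which this length is $l$ is the sum of $\frac{(f^\mu)^2}{m!}\prod_{(i,j)\in\mu}(n'+j-i)$ over the partitions $\mu$ of $m$ with $l$ parts.
\end{IEEEproof}

Finally, we need a case of MacMahon's formula for plane partitions in a box~\cite[Ch.~7]{S99}. The number of $2\times(\alpha-1)$ arrays with entries in $\{0,\ldots,\beta\}$ and nonincreasing rows and columns is the Narayana number
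\begin{equation}\label{eq:W}
W(\alpha,\beta)\triangleq\frac1{\beta+1}\binom{\alpha+\beta-1}{\beta}\binom{\alpha+\beta}{\beta}.
\end{equation}

\section{Diagrams and the Size of a Ball}
\label{sec:formula}

While reading $\bfy$ from left to right, we record how many deletions and insertions may still be unused.

A \emph{cell} is an integer point $c=(a,b)$ with $0\le a\le t_1$ and $0\le b\le t_2$. It lies in column $a$ and row $b$. Its \emph{rank} is $|c|=a+b$ and its \emph{diagonal} is $\delta(c)=(t_1-a)-(t_2-b)$. Two diagonals differ by at most $T$. Cells are ordered coordinatewise, with join $\vee$ and meet $\wedge$.

A \emph{diagram} is a downward closed set of cells, possibly empty. The \emph{rectangle} $R_c$ consists of all cells $c'\le c$, and $S\triangleq R_\tau$. The \emph{hull} of a nonempty diagram $\lambda$ is the least $c$ with $\lambda\subseteq R_c$. The \emph{corners} of $\lambda$ are its maximal cells, and its \emph{top cells} are the highest cells of its nonempty columns. The diagonals of the top cells strictly decrease from left to right. Let $w(\lambda)$ be the number of top cells, and let $\lambda^-$ be $\lambda$ without them. For a set $Z$ of top cells put
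\[
\lambda[Z]\triangleq\lambda^-\cup\bigcup_{c\in Z}R_c .
\]

\begin{definition}
At step $j$ the cell $c$ {\bf carries} the symbol $x_{j+\delta(c)}$, and this symbol {\bf matches} $c$. The {\bf states} of a word $\bfy$ are $\lambda_0=S$ and $\lambda_j=\lambda_{j-1}[Z]$, where $Z$ is the set of top cells of $\lambda_{j-1}$ that $y_j$ matches at step $j$. We call $\lambda_j$ the state at time $j$. The number of words of length $j$ with $\lambda_j=\lambda$ is denoted by $N_j(\lambda)$.
\end{definition}

The states decrease with time, and a column loses at most one cell per step. A corner survives a step if and only if it is matched. In particular, $N_j(S)=1$. For $c=(a,b)$ define
\[
g_c(z)\triangleq\frac{(q-1)^{t_2-b}}{(t_1-a)!\,(t_2-b)!}\,z^{T-|c|},
\]
and let $g_c=0$ if $a>t_1$ or $b>t_2$.

\begin{lemma}\label{lem:states}
A word $\bfy\in\Z_q^n$ is in $DI_\tau(\bfx)$ if and only if $\lambda_n\ne\varnothing$. For $j\le n$, at most $g_c(j)+O(n^{T-|c|-1})$ words of length $j$ satisfy $c\in\lambda_j$.
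\end{lemma}
\begin{IEEEproof}
We show by induction on $j$ that $c=(a,b)$ is in $\lambda_j$ if and only if
\begin{equation}\label{eq:alive}
\llcs(\bfy_{[1,j]},\bfx_{[1,j+\delta(c)]})\ge j-(t_2-b).
\end{equation}
If $j\le t_2-b$, both conditions hold. Otherwise, consider a common subsequence of length $j-(t_2-b)$. By induction, one that avoids $y_j$ exists if and only if $(a,b+1)\in\lambda_{j-1}$. One that uses $y_j$ aligns it with some $x_i$, where $j-(t_2-b)\le i\le j+\delta(c)$. Thus $i=j+\delta(a',b)$ with $a\le a'\le t_1$. Such a subsequence exists if and only if $(a',b)\in\lambda_{j-1}$ and $y_j$ matches $(a',b)$. Cells that are not top cells already lie in $\lambda_{j-1}^-$, so these alternatives describe exactly $\lambda_j$.

The first claim is~\eqref{eq:alive} for $j=n$ and $c=(0,0)$. For the second, $c=\tau$ is clear, and $j<t_2-b$ allows only $O(1)$ words. In the other cases, a word satisfying~\eqref{eq:alive} arises from $\bfx_{[1,j+\delta(c)]}$ by $t_1-a$ deletions followed by $t_2-b$ insertions. There are at most $\binom{j+\delta(c)}{t_1-a}$ choices for the deletions, and~\eqref{eq:ins} counts the insertions.
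\end{IEEEproof}

On formal linear combinations of diagrams, define linear maps by
\[
M_j\lambda\triangleq\sum_{\sigma\in\Z_q}\lambda[Z_\sigma],\qquad
F\lambda\triangleq\sum_{c\text{ a top cell of }\lambda}\lambda[\{c\}]+(q-w(\lambda))\,\lambda^- ,
\]
where $Z_\sigma$ is the set of top cells that $\sigma$ matches at step $j$. Then $N_j(\lambda)$ is the coefficient of $\lambda$ in $M_j\cdots M_1S$. The map $F$ acts as if all top cells carried distinct symbols; its coefficient $q-w(\lambda)$ may be negative. Let $E_m(\nu)$ be the coefficient of $\nu$ in $F^mS$.

\begin{definition}
Put $c^*=\tau-c$ and $\nu^*=\{c^*:c\in\nu\}$. Two diagrams $\lambda,\nu$ {\bf touch} if $\lambda^-\cap\nu^*=\varnothing$. In this case the cells of $\lambda\cap\nu^*$ are their {\bf contacts}, and $\kappa_j(\lambda,\nu)$ is the number of contacts minus the number of distinct symbols that they carry at step $j$. If $\lambda,\nu$ do not touch, then $\kappa_j(\lambda,\nu)=0$.
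\end{definition}

Touching is symmetric, since it says that no $c\in\lambda$ and $c'\in\nu$ satisfy $c+c'=\tau+(0,1)$. If $c$ is a contact, then $c$ is a top cell of $\lambda$ and $c^*$ is a top cell of $\nu$.

\begin{lemma}\label{lem:formula}
For every $\bfx\in\Z_q^{n'}$,
\begin{equation}\label{eq:loss}
\Delta(\bfx)\triangleq P(n)-|DI_\tau(\bfx)|=\sum_{j=1}^n\sum_{\lambda,\nu}N_{j-1}(\lambda)\,E_{n-j}(\nu)\,\kappa_j(\lambda,\nu).
\end{equation}
Moreover, if $w(\lambda)\le q$, then $\sum_\nu E_m(\nu)\kappa_j(\lambda,\nu)\ge0$ for all $j$ and all $m\ge0$.
\end{lemma}
\begin{IEEEproof}
Let $\langle\lambda,\nu\rangle$ be $1$ if $\lambda\cap\nu^*\neq\varnothing$ and $0$ otherwise, and extend it bilinearly. Note that $\langle\lambda,S\rangle=1$ exactly when $\lambda\ne\varnothing$.

If $\lambda,\nu$ do not touch, then every $\lambda[Z]$ meets $\nu^*$, so $\langle F\lambda,\nu\rangle=\langle M_j\lambda,\nu\rangle=q$. Suppose that they touch. As $\nu^*$ is upward closed, $\lambda[Z]$ meets $\nu^*$ if and only if $Z$ contains a contact. Hence $\langle F\lambda,\nu\rangle$ is the number of contacts, and $\langle M_j\lambda,\nu\rangle$ is the number of distinct symbols they carry. The number of contacts is symmetric in $\lambda$ and $\nu$. Therefore
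\begin{equation}\label{eq:adj}
\langle F\lambda,\nu\rangle=\langle\lambda,F\nu\rangle,\qquad\langle(F-M_j)\lambda,\nu\rangle=\kappa_j(\lambda,\nu).
\end{equation}

Let $V_j=\langle M_j\cdots M_1S,F^{n-j}S\rangle$. By Lemma~\ref{lem:states}, $V_n=|DI_\tau(\bfx)|$. By~\eqref{eq:adj}, $V_{j-1}-V_j$ is the $j$-th summand in~\eqref{eq:loss}. It remains to show that $V_0=P(n)$. Both sides are polynomials in $q$ that do not depend on $\bfx$. If $q>\max\{n',T\}$, choose $\bfx$ with distinct symbols. Then every $\kappa_j$ vanishes, and $V_0=V_n=P(n)$ by Lemma~\ref{lem:RSK}. Hence the two polynomials coincide.

For the last claim, \eqref{eq:adj} shows that the sum equals the total coefficient of the nonempty diagrams in $F^m(F-M_j)\lambda$. Let $z=(\min\{q-1,t_1\},t_2)$, so that $\lambda\subseteq R_z$. The proof of~\eqref{eq:adj} also applies to the diagrams inside $R_z$, with $c^*=z-c$. It writes the same total coefficient as a nonnegative combination of the coefficients of $F^mR_z$. These are nonnegative, since every diagram inside $R_z$ has at most $q$ columns.
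\end{IEEEproof}

The nonzero terms of~\eqref{eq:loss} come from two contacts that carry the same symbol. We now describe the diagrams that give the largest such terms.

\begin{definition}
A {\bf pair} is $p=(c_1,c_2)$, where $c_1=(a_1,b_1)$ and $c_2=(a_2,b_2)$ are cells with $a_1<a_2$ and $b_1\ge b_2$. Its {\bf type} is $(\alpha,\beta)=(a_2-a_1,b_1-b_2)$ and its {\bf gap} is $k=\alpha+\beta=\delta(c_1)-\delta(c_2)$. We put $p^\vee=c_1\vee c_2$, $p^\wedge=c_1\wedge c_2$, and $p^*=(c_2^*,c_1^*)$. The set of diagrams with hull $p^\vee$ in which $c_1,c_2$ are top cells is denoted by $\cD(p)$. Its smallest member is $H_p=R_{c_1}\cup R_{c_2}$.
\end{definition}

The pair $p^*$ has the same type as $p$, and the diagrams in $\cD(p^*)$ have hull $(p^\wedge)^*$.

\begin{lemma}\label{lem:pairs}
Let $p$ be a pair with type $(\alpha,\beta)$ and gap $k$.
\begin{enumerate}
\item We have $|\cD(p)|=|\cD(p^*)|=\binom{k-1}\beta$. Exactly $W(\alpha,\beta)$ choices of $(\lambda,\nu)\in\cD(p)\times\cD(p^*)$ touch, and $H_p$ touches every member of $\cD(p^*)$.
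\item Suppose that the state at time $i$ is $R_{p^\vee}$ and that $\bfx_{[i-T,i+T]}$ has no repeat with gap less than $k$. Consider the continuations of length $\beta$ that keep $c_1$ in the state and whose first symbol, if $\beta\ge1$, changes the state. Mapping each of them to the state at time $i+\beta$ is a bijection onto $\cD(p)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) A diagram $\lambda\in\cD(p)$ is determined by the rows of its top cells in the $\alpha-1$ columns strictly between $a_1$ and $a_2$. These rows form an arbitrary nonincreasing sequence in $[b_2,b_1]$. For $\nu\in\cD(p^*)$, the lowest cells of $\nu^*$ in these columns give another such sequence. The diagrams touch if and only if the second sequence is termwise at least the first. The claims follow from this and~\eqref{eq:W}.

2) The case $\beta=0$ is trivial. Before each of the $\beta$ steps, the top cell of column $a_2$ is above row $b_2$. So, while $c_1$ is present, the diagonals of the top cells in columns $a_1,\ldots,a_2$ differ by less than $k$, and these cells carry distinct symbols. To keep $c_1$, the $v$-th symbol must match a top cell $(e_v,b_1)$ with $e_v\ge a_1$. Then exactly the columns to the right of $e_v$ lose a cell. Thus the continuations correspond to the sequences $a_2>e_1\ge\cdots\ge e_\beta\ge a_1$. At the end, the top cell of column $a$ is in row $b_1-|\{v:e_v<a\}|$. This gives each member of $\cD(p)$ once.
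\end{IEEEproof}

\section{Maximum Size over Large Alphabets}
\label{sec:large}

\begin{theorem}\label{thm:large}
If $q>T$ and $n\ge t_2$, then
\[
\max_{\bfx\in\Z_q^{n'}}|DI_\tau(\bfx)|=P_{q,\tau}(n).
\]
The maximum is attained by every word that has no repeat with gap at most $T$. If $n\ge T$, it is attained only by these words. For FLL balls with radius $t$, this applies with $T=2t$.
\end{theorem}
\begin{IEEEproof}
Since $q>t_1+1$, all coefficients in the definition of $F$ are positive. So every term of~\eqref{eq:loss} is nonnegative, and $|DI_\tau(\bfx)|\le P(n)$. If $\bfx$ has no repeat with gap at most $T$, then neither has its extension, and all terms vanish. The word $x_i=i\bmod q$ is an example.

Now let $n\ge T$, and let $i,i+k$ be a repeat in $\bfx$ with the least gap, where $k\le T$. After reversing $\bfx$ if necessary, $2i\le n'-k+1$. Put
\[
\alpha=\min\{k,t_1\},\qquad\beta=k-\alpha,\qquad p=((t_1-\alpha,t_2),(t_1,t_2-\beta)),\qquad j=i+\beta .
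\]
At step $j$ the cells of $p$ carry $x_{i+k}$ and $x_i$. Since $N_{i-1}(S)=1$, Lemma~\ref{lem:pairs} gives $N_{j-1}(H_p)\ge1$.

We have $2(n-j-t_2)\ge n-T+k-1-2\beta$. If $\beta=0$, this is nonnegative because $n\ge T$. If $\beta>0$, the right side equals $n'-k-1\ge0$. Hence $n-j\ge t_2$. Let $\nu=R_{(0,\beta)}\cup R_{(t_1,0)}$. In the expansion of $F^{n-j}S$, we reach $\nu$ by staying at $S$ for $n-j-t_2$ steps, applying $\lambda\mapsto\lambda^-$ for $t_2-\beta$ steps, and applying $\lambda\mapsto\lambda[\{(0,\beta)\}]$ for $\beta$ steps. So $E_{n-j}(\nu)>0$.

The set $\nu^*$ consists of row $t_2$ and the cells $(t_1,b)$ with $b\ge t_2-\beta$. Thus $H_p$ and $\nu$ touch, and both cells of $p$ are contacts. Hence $\kappa_j(H_p,\nu)\ge1$ and $\Delta(\bfx)>0$.
\end{IEEEproof}

\section{Maximum Size over Small Alphabets}
\label{sec:small}

In this section $2\le q\le T$ and $n$ is sufficiently large. Put $D\triangleq T-q$ and
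\begin{equation}\label{eq:AB}
A\triangleq\sum_{\beta=0}^{q-2}W(q-1-\beta,\beta)\,g_{(q-1-\beta,\beta)}(1),\qquad
B\triangleq\sum_{\beta=1}^{q-1}\binom{q-1}{\beta}^2g_{(q-\beta,\beta)}(1).
\end{equation}
Both constants are positive, because $t_1,t_2\ge1$ and $2\le q\le T$. We will see that, near the optimum, a break costs about $An^{D+1}$ words and a cyclic segment of length $s$ costs about $\frac B2s^2n^D$ words. Accordingly, let $\bar s\triangleq\sqrt{2An/B}$ and
\begin{equation}\label{eq:Phi}
\Phi(\bfx)\triangleq Anr+\frac B2\sum_{i=1}^rs_i^2=\sqrt{2AB}\,n^{3/2}+\frac B2\sum_{i=1}^r(s_i-\bar s)^2+O(\sqrt n).
\end{equation}
The second form follows from $An=\frac B2\bar s^2$ and $\sum_is_i=n'$. Errors will be measured by
\[
\ell\triangleq r+s_{\max},\qquad\text{where } s_{\max}\triangleq\max_is_i .
\]
Note that $2\sqrt{n'}\le\ell\le n'+1$.

\subsection{The Coefficients of the Formula}

Write $c'=c+(1,0)$ and $c''=c+(0,1)$. Differentiation and the binomial theorem give
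\begin{equation}\label{eq:g}
\frac{d}{dz}g_c(z)=g_{c'}(z)+(q-1)g_{c''}(z),\qquad
\sum_{p\text{ of type }(\alpha,\beta)}g_{p^\vee}(h)\,g_{(p^\wedge)^*}(n-h)=g_{(\alpha,\beta)}(n).
\end{equation}
Below, terms involving $c'$ or $c''$ are omitted when these points are not cells.

\begin{lemma}\label{lem:E}
Let $\nu$ be a nonempty diagram with hull $c$. If $c=\tau$, then $E_m(\nu)\in\{0,1\}$, and $E_m(\nu)=1$ for $m\ge t_2$. Otherwise,
\[
E_m(\nu)=g_c(m)+O\big((m+1)^{T-|c|-1}\big).
\]
\end{lemma}
\begin{IEEEproof}
View the terms of $F\lambda$ as weighted edges leaving $\lambda$. An edge that preserves the hull matches a cell of the highest row, has weight one, and removes the top cells to the right of that cell. It is either the unique loop at a rectangle, or it shortens the last column and ends at a diagram that is not a rectangle. By the bijection in the proof of Lemma~\ref{lem:pairs}, with $a_1=0$, exactly one loop-free path of such edges leads from $R_c$ to $\nu$. Its length $v$ is at most $t_2$. This settles the case $c=\tau$.

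We continue by downward induction on $|c|$. Trace a path to $\nu$ backwards until it meets $R_c$ or a diagram with a larger hull. This takes at most $t_2+1$ steps. So $E_m(\nu)=E_{m-v}(R_c)+O((m+1)^{T-|c|-1})$ for $m>t_2$, and it suffices to treat $\nu=R_c$.

Let $c=(a,b)$. Among the diagrams with hull $c'$, only $R_c\cup\{(a+1,0)\}$ has an edge to $R_c$, and its weight is one. A diagram with hull $c''$ that contains $R_c$ has $e$ cells in row $b+1$, where $1\le e\le a+1$. If $e\le a$, its only edge to $R_c$ matches $c$ and has weight one. If $e=a+1$, its only edge to $R_c$ has weight $q-a-1$. These weights add up to $q-1$. Apart from the loop, all other edges into $R_c$ come from hulls of rank at least $|c|+2$. Hence
\[
E_m(R_c)-E_{m-1}(R_c)=g_{c'}(m)+(q-1)g_{c''}(m)+O\big((m+1)^{T-|c|-2}\big).
\]
If $|c|=T-1$, the error is zero for $m>t_2$. Summing over $m$ and using~\eqref{eq:g} completes the proof.
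\end{IEEEproof}

Since $P(n)=\sum_{\nu\ne\varnothing}E_n(\nu)$, it follows that
\begin{equation}\label{eq:lead}
P(n)=\frac{(q-1)^{t_2}}{t_1!\,t_2!}\,n^T+O(n^{T-1}).
\end{equation}
Fix a constant $m_0\ge t_2$ such that $E_m(\nu)\ge\frac12g_c(m)$ whenever $m\ge m_0$ and $\nu$ has hull $c$.

\begin{lemma}\label{lem:period}
Let $1\le k\le T$, and suppose that $x_i=x_{i+k}$ for all $i$ in an interval $I\subseteq[-T,n+T]$. Then $|I|=O(\ell)$. If any two breaks are more than $T$ apart, then $I$ has no break outside its first $q-1$ elements.
\end{lemma}
\begin{IEEEproof}
If $i\in I$ is a break outside the first $q-1$ elements of $I$, then translating its repeat shows that $i+k$ is also a break. This proves the second claim. In general, from the first such break on, every $k$-th element of $I$ is a break, so this part of $I$ has length at most $kr$. The rest of $I$ lies in one cyclic segment, apart from $O(1)$ elements.
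\end{IEEEproof}

\begin{lemma}\label{lem:N}
For every $\bfx$, every cell $c$, and $0\le j\le n$,
\[
N_j(R_c)=g_c(j)+O(\ell\, n^{T-|c|-1}),\qquad\sum_{\lambda\ni c,\ \lambda\ne R_c}N_j(\lambda)=O(\ell\, n^{T-|c|-1}).
\]
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:states}, it suffices to prove the lower bound on $N_j(R_c)$. We use downward induction on $|c|$, starting from $N_j(S)=1$.

If the state at time $i$ is $R_{c''}$, read any of the $q-1$ symbols that do not match $c''$. If it is $R_{c'}$, read the symbol that matches $c$, provided that it does not match $c'$. This proviso fails only at a repeat with gap one, hence for fewer than $r$ values of $i$. In both cases $c$ is now a corner. From then on, always read the symbol that matches $c$.

As long as the state is not $R_c$, it has a second corner. It stays unchanged only if that corner carries the same symbol as $c$. By Lemma~\ref{lem:period}, this cannot last for more than $O(\ell)$ consecutive steps. So for a suitable constant $C$, the state at time $j$ is $R_c$ whenever $i<j-C\ell$. The words obtained are distinct, because $i$ is the last time at which the state has a cell greater than $c$. Therefore
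\[
N_j(R_c)\ge\sum_{0\le i<j-C\ell}\big(N_i(R_{c'})+(q-1)N_i(R_{c''})\big)-O(r\,n^{T-|c|-1}).
\]
The induction hypothesis and~\eqref{eq:g} give the required bound.
\end{IEEEproof}

We will use Lemmas~\ref{lem:E} and~\ref{lem:N} in the following form. Let $p$ be a pair with gap $k$, let $\nu\in\cD(p^*)$, and let $i,j\in[0,n]$ be within $O(\ell)$ of an integer $h$. If $j\le n-m_0$, then
\begin{equation}\label{eq:prod}
N_i(R_{p^\vee})\,|E_{n-j}(\nu)|=g_{p^\vee}(h)\,g_{(p^\wedge)^*}(n-h)+O(\ell\, n^{T-k-1}).
\end{equation}
For $j>n-m_0$ the same relation holds with $\le$ in place of equality. By~\eqref{eq:g}, the sum of the main terms over all pairs of one type does not depend on $h$.

\subsection{An Upper Bound on the Size}

\begin{lemma}\label{lem:upper}
Fix $C_0>0$ and suppose that $\Delta(\bfx)\le C_0n^{D+3/2}$. If $n$ is sufficiently large, then $\bfx$ has no repeat with gap at most $q-2$, $r=O(\sqrt n)$, and
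\[
\Delta(\bfx)\ge n^D\big(\Phi(\bfx)-O(\ell\sqrt n)\big).
\]
The implied constants may depend on $C_0$.
\end{lemma}
\begin{IEEEproof}
All terms of~\eqref{eq:loss} with $j\le n-m_0$ are nonnegative. Consider $j>n-m_0$. A diagram $\lambda$ with $w(\lambda)\le q$ has a nonnegative total contribution, by Lemma~\ref{lem:formula}. Any other $\lambda$ contains $(q,0)$, so $N_{j-1}(\lambda)=O(n^D)$ by Lemma~\ref{lem:states}, while $E_{n-j}(\nu)=O(1)$. Consequently, $\Delta(\bfx)+O(n^D)$ is at least the sum of any set of terms with $j\le n-m_0$.

We use two families of touching $(\lambda,\nu)\in\cD(p)\times\cD(p^*)$, at steps $j$ where the cells of $p$ carry equal symbols. For these, $\kappa_j\ge1$. The hulls of $\lambda$ and $\nu$ determine $p$, so no term is used twice.

\textbf{Repeats.} Let $k$ be the least gap of a repeat in $\bfx$, and suppose that $k\le q-1$. Take a repeat $h,h+k$, a pair $p$ with type $(\alpha,\beta)$ and gap $k$, and put $j=h-\delta(c_2)$. If $\beta<j\le n-m_0$, then Lemma~\ref{lem:pairs} gives $N_{j-1}(\lambda)\ge N_{j-1-\beta}(R_{p^\vee})$ for every $\lambda\in\cD(p)$. The corresponding terms add up to at least
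\begin{equation}\label{eq:rep}
W(\alpha,\beta)\,N_{j-1-\beta}(R_{p^\vee})\min_{\nu\in\cD(p^*)}E_{n-j}(\nu).
\end{equation}

\textbf{Segments.} Let $p$ have gap $q$ and $\beta\ge1$. Call $(i,j)$ \emph{admissible} if $i+2T<j\le n-m_0$ and $[i-T,j+T]$ lies in one cyclic segment. A segment of length $s$ has $s^2/2-O(s)$ admissible choices. Starting from $R_{p^\vee}$ at time $i$, read one of the $\binom{q-1}\beta$ continuations in Lemma~\ref{lem:pairs}. Then read the symbols that match $c_1$ until time $j-1$. These symbols also match $c_2$, and they match no top cell in a column strictly between $a_1$ and $a_2$. So the state becomes $H_p$ within $\beta$ further steps and remains $H_p$. The word determines $i$, the last time at which the state is $R_{p^\vee}$. By Lemma~\ref{lem:pairs}, each admissible $(i,j)$ thus contributes at least
\begin{equation}\label{eq:seg}
\binom{q-1}\beta^2N_i(R_{p^\vee})\min_{\nu\in\cD(p^*)}E_{n-j}(\nu).
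\end{equation}

We first use only pairs with $p^\vee=\tau$, for which $N_i(R_{p^\vee})=1$. Suppose that the least gap is $k\le q-1$ and that it occurs in $\rho$ repeats. In $\bfx$ or in its reversal, at least half of these repeats have $h\le n'/2$. For each of them $j=h+\beta$, and~\eqref{eq:rep} is $\Omega(n^{T-k})$. So $\rho\, n^{T-k}=O(n^{D+3/2})$, which forces $k=q-1$ and $\rho=O(\sqrt n)$. Hence $\bfx$ has no repeat with gap at most $q-2$, it has exactly $r-1$ repeats with gap $q-1$, and $r=O(\sqrt n)$. This is also true if $\bfx$ has no break.

Next, take a pair with gap $q$, $\beta\ge1$, and $p^\vee=\tau$. Sum~\eqref{eq:seg} over the admissible $(i,j)$ in the first half of a longest segment. This gives $s_{\max}^{D+2}=O(n^{D+3/2})$, and hence $\ell=o(n)$.

Now use all pairs, together with~\eqref{eq:prod} and~\eqref{eq:g}. All but $O(1)$ of the repeats with gap $q-1$ contribute at least $An^{D+1}-O(\ell n^D)$ each. Every admissible $(i,j)$ contributes at least $Bn^D-O(\ell n^{D-1})$. Therefore
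\[
\Delta(\bfx)\ge n^D\big((1-O(\ell/n))\,\Phi(\bfx)-O(n)\big).
\]
Since $\ell=o(n)$, the hypothesis gives $\Phi(\bfx)=O(n^{3/2})$. The lemma follows, as $n=O(\ell\sqrt n)$.
\end{IEEEproof}

\subsection{A Matching Construction}

Let $\pi=0\,1\,2\cdots(q-1)$, and let $\pi'$ be $\pi$ with its first two symbols exchanged. Put $\eta=\lfloor\bar s/q\rfloor$. In this subsection, $\bfx$ is the prefix of length $n'$ of
\[
\pi^\eta\,(\pi')^\eta\,\pi^\eta\,(\pi')^\eta\cdots .
\]
This word has no repeat with gap at most $q-2$, and it has one repeat with gap $q-1$ at each junction of two blocks. So its cyclic segments are the blocks, of length $\bar s+O(1)$, except that the last may be shorter. Its extension prolongs the first and last blocks periodically. We have $\ell=O(\sqrt n)$, and $\Phi(\bfx)=\sqrt{2AB}\,n^{3/2}+O(n)$ by~\eqref{eq:Phi}.

If $1\le k\le T$ and $x_i=x_{i+k}$ for $T+1$ consecutive values of $i$, then $q$ divides $k$. Indeed, for one of these values, $i$ and $i+k$ lie in the same block.

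\begin{lemma}\label{lem:lower}
This word satisfies $\Delta(\bfx)\le n^D(\Phi(\bfx)+O(n))$.
\end{lemma}
\begin{IEEEproof}
The value $\kappa_j(\lambda,\nu)$ is at most the number of pairs of contacts that carry equal symbols. So $\Delta(\bfx)$ is at most the sum of $|E_{n-j}(\nu)|$ over all $(j,p,\bfu,\nu)$ with the following properties: $\bfu$ is a word of length $j-1$, its state $\lambda_{j-1}$ touches $\nu$, and $p=(c_1,c_2)$ is a pair of contacts carrying equal symbols at step $j$.

Let $(\alpha,\beta)$ be the type of $p$ and $k\ge q-1$ its gap. Call $j$ \emph{near} if it is within $2T$ of a break. There are $O(\sqrt n)$ near steps, and $k\ge q$ at all other steps. The hull of $\nu$ is at least $(p^\wedge)^*$, with equality only if $\nu\in\cD(p^*)$. By Lemma~\ref{lem:E}, $|E_{n-j}(\nu)|=O(n^{|p^\wedge|})$, with an extra factor $n^{-1}$ if $\nu\notin\cD(p^*)$.

\textbf{Counting the words $\bfu$.} For each $\bfu$ and $v=1,2$, choose backwards in time corners $d_v(i)$ of $\lambda_i$ such that
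\[
d_v(0)\ge d_v(1)\ge\cdots\ge d_v(j-1)\ge c_v .
\]
Let $i_0$ be the last time at which $d_1=d_2$, and let $c_0\ge p^\vee$ be their common value. Such a time exists because $S$ has one corner. Divide the times $i_0+1,\ldots,j-1$ into maximal intervals on which $(d_1,d_2)$ is constant. There are $O(1)$ such intervals. Call an interval \emph{long} if it has more than $T+1$ elements, and let $f$ be the number of long intervals.

In each interval, every symbol after the first matches both corners. So these symbols are determined by the corners. In a long interval, $|\delta(d_1)-\delta(d_2)|$ is therefore a positive multiple of $q$, and the length is $O(\sqrt n)$ by Lemma~\ref{lem:period}. Hence, for given $j$ and $f$, there are $O(n^{f/2})$ choices for $i_0$ and $\bfu_{[i_0+1,j-1]}$. For each of them there are $O(n^{T-|c_0|})$ choices for $\bfu_{[1,i_0]}$. By Lemma~\ref{lem:N}, there is an extra factor $n^{-1/2}$ if $\lambda_{i_0}\ne R_{c_0}$. Thus, for fixed $j,p,c_0,f$, the contribution is
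\begin{equation}\label{eq:class}
O\big(n^{T-|c_0|+|p^\wedge|+f/2}\big),
\end{equation}
with an extra factor $n^{-1/2}$ unless $\lambda_{i_0}=R_{c_0}$ and $\nu\in\cD(p^*)$.

Always $|c_0|-|p^\wedge|\ge k$, with equality only if $c_0=p^\vee$. We claim that
\begin{equation}\label{eq:pot}
|c_0|-|p^\wedge|\ge q+f-1\qquad\text{if }f\ge1 .
\end{equation}
For a long interval, put $\mu=|d_1\wedge d_2|$ and $\omega=|d_1\vee d_2|$. Distinct corners are incomparable, so $\omega-\mu=|\delta(d_1)-\delta(d_2)|$ is a positive multiple of $q$. Hence $\psi=((q-1)\mu+\omega)/q$ is an integer, and
\[
\mu+1\le\psi\le\omega-(q-1).
\]
From one long interval to the next, neither $\mu$ nor $\omega$ increases, and $\mu+\omega=|d_1|+|d_2|$ decreases. So $\psi$ drops by at least one. Since $\omega\le|c_0|$ in the first long interval and $\mu\ge|p^\wedge|$ in the last, \eqref{eq:pot} follows.

We may ignore a contribution of $O(n^D)$ per step, or of $O(n^{D+1/2})$ per near step. If $f=0$, the exponent in~\eqref{eq:class} is at most $T-k$, so only $k=q-1$ remains. If $f\ge1$, the exponent is at most $D+1-f/2$. Then only $f=1$ remains, with $j$ not near and $|c_0|-|p^\wedge|=q$; this forces $k=q$. In both cases, a saving of $n^{-1/2}$ would make the contribution negligible. So we may assume that
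\[
c_0=p^\vee,\qquad\lambda_{i_0}=R_{p^\vee},\qquad\nu\in\cD(p^*).
\]

\textbf{Case 1: $k=q-1$.} If $\beta=0$, then $\lambda_{j-1}=R_{p^\vee}$. Let $\beta\ge1$. Column $a_2$ loses $\beta$ cells after time $i_0$, so $i_0+\beta\le j-1$. The state changes at step $i_0+1$, and Lemma~\ref{lem:pairs} gives $\lambda_{i_0+\beta}\in\cD(p)$. Suppose that $i_0+\beta<j-1$. Then $\lambda_{j-2}$ and $\lambda_{j-1}$ are both in $\cD(p)$. So $u_{j-1}$ matches $c_2$ and a cell $(a,b_1)$ with $a\ge a_1$. This gives a repeat with gap at most $q-1$ that starts one position before the repeat at step $j$, which is impossible in $\bfx$. Hence $i_0=j-1-\beta$.

For every $\beta$, it follows that $\lambda_{j-1}\in\cD(p)$, and that each member of $\cD(p)$ arises from at most $N_{j-1-\beta}(R_{p^\vee})$ of the remaining words. The contribution of $(j,p)$ is thus at most
\[
W(\alpha,\beta)\,N_{j-1-\beta}(R_{p^\vee})\max_{\nu\in\cD(p^*)}|E_{n-j}(\nu)| .
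\]
By~\eqref{eq:prod} and~\eqref{eq:g}, each of the $r-1$ repeats with gap $q-1$ contributes at most $An^{D+1}+O(n^{D+1/2})$. The total is at most $Arn^{D+1}+O(n^{D+1})$.

\textbf{Case 2: $k=q$, $f=1$, and $j$ is not near.} In the long interval, $d_1$ and $d_2$ are incomparable cells between $p^\wedge$ and $p^\vee$ whose diagonals differ by at least $q$. Hence $\beta\ge1$ and $(d_1,d_2)=(c_1,c_2)$. These corners cannot decrease further, so the long interval ends at time $j-1$. It starts at time $i_0+O(1)$.

Let $h$ be the last break before $j$, or $h=1$ if there is none. By Lemma~\ref{lem:period}, $i_0\ge h-O(1)$. The $O(1)$ values $i_0<h+T$ contribute $O(n^D)$. For each other value, Lemma~\ref{lem:pairs} gives $\binom{q-1}\beta$ choices for the $\beta$ symbols after time $i_0$. All later symbols must match the corner $c_2$, so they are determined. There are $\binom{q-1}\beta$ choices for $\nu$. By~\eqref{eq:prod} and~\eqref{eq:g}, step $j$ contributes at most
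\[
(j-h)\big(Bn^D+O(n^{D-1/2})\big)+O(n^D)=B(j-h)n^D+O(n^D).
\]
The sum over $j$ is at most $\frac B2n^D\sum_is_i^2+O(n^{D+1})$. Adding the two cases proves the lemma.
\end{IEEEproof}

\subsection{Balls with Maximum Size}

\begin{theorem}\label{thm:small}
Fix $t_1,t_2\ge1$ and $2\le q\le T$, and let $A,B$ be as in~\eqref{eq:AB}. As $n\to\infty$,
\[
\max_{\bfx\in\Z_q^{n'}}|DI_\tau(\bfx)|=P_{q,\tau}(n)-\sqrt{2AB}\;n^{T-q+3/2}+O(n^{T-q+1}).
\]
For sufficiently large $n$, a word that attains the maximum has no repeat with gap at most $q-2$, and its cyclic segments satisfy
\[
\sum_{i=1}^r\Big(s_i-\sqrt{2An/B}\Big)^2=O(n),\qquad r=\sqrt{\frac{Bn}{2A}}+O(n^{1/4}).
\]
\end{theorem}
\begin{IEEEproof}
Let $\bfx$ attain the maximum. By Lemma~\ref{lem:lower}, $\Delta(\bfx)\le\sqrt{2AB}\,n^{D+3/2}+O(n^{D+1})$. So Lemma~\ref{lem:upper} applies to $\bfx$. With~\eqref{eq:Phi} it gives
\[
\sum_{i=1}^r(s_i-\bar s)^2=O(\ell\sqrt n)=O(n+s_{\max}\sqrt n).
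\]
The left side is at least $(s_{\max}-\bar s)^2$, so $s_{\max}=O(\sqrt n)$. Hence $\ell=O(\sqrt n)$ and the sum is $O(n)$. Lemma~\ref{lem:upper} now gives $\Delta(\bfx)\ge\sqrt{2AB}\,n^{D+3/2}-O(n^{D+1})$. Finally, by the Cauchy--Schwarz inequality, $|n'-r\bar s|=O(\sqrt{rn})=O(n^{3/4})$, which is the estimate for $r$.
\end{IEEEproof}

For $q=2$ we have $A=t_1/(t_1!\,t_2!)$ and $B=t_2A$. By~\eqref{eq:lead},
\begin{equation}\label{eq:bin}
\max_{\bfx\in\Z_2^{n'}}|DI_\tau(\bfx)|=\frac{n^T}{t_1!\,t_2!}\left(1-t_1\sqrt{\frac{2t_2}n}+O\Big(\frac1n\Big)\right).
\end{equation}

\begin{corollary}
For every fixed $t\ge1$, as $n\to\infty$,
\[
\max_{\bfx\in\Z_2^n}|L_t(\bfx)|=\frac{n^{2t}-\sqrt2\,t^{3/2}\,n^{2t-1/2}}{(t!)^2}+O(n^{2t-1}).
\]
Every optimal center has $\sqrt{tn/2}+O(n^{1/4})$ maximal alternating segments.
\end{corollary}

For radius two, $(A,B)$ equals $(\frac12,1)$, $(4,9)$, and $(10,9)$ when $q=2$, $3$, and $4$, respectively. With Theorem~\ref{thm:large}, this covers all alphabets.

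\begin{corollary}
If $q\ge5$ and $n\ge3$, the maximum size of an FLL ball with radius two is given by~\eqref{eq:P2}. For the other alphabets, as $n\to\infty$,
\[
\max_{\bfx\in\Z_q^n}|L_2(\bfx)|=
\begin{cases}
\frac14n^4-n^{7/2}+O(n^3)&q=2,\\[2pt]
n^4-5n^3-6\sqrt2\,n^{5/2}+O(n^2)&q=3,\\[2pt]
\frac94n^4-9n^3+\frac{57}4n^2-6\sqrt5\,n^{3/2}+O(n)&q=4.
\end{cases}
\]
\end{corollary}

\section{Anticodes with a Fixed Diameter}
\label{sec:anticodes}

Let $\mathcal A_q(n,d)$ be the maximum size of a subset of $\Z_q^n$ in which all FLL distances are at most $d$. The value $\mathcal A_2(n,1)=n+1$ was found in~\cite{BEY21}. Yu, Ge, and Schwartz~\cite[Theorem~1.1]{YGS26} proved that for fixed $q\ge2$ and $d\ge1$, and all sufficiently large $n$,
\begin{equation}\label{eq:YGS}
\mathcal A_q(n,d)=\max_{\substack{t_1,t_2\ge0\\ t_1+t_2=d}}\ \max_{\bfx\in\Z_q^{n+t_1-t_2}}|DI_{(t_1,t_2)}(\bfx)| .
\end{equation}
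They evaluate the right side exactly for $q>d$, and give its leading term for $q\le d$. Theorem~\ref{thm:small} refines the latter case. We write $A_\tau,B_\tau$ for the constants in~\eqref{eq:AB}.

\begin{corollary}
For fixed $2\le q\le d$, as $n\to\infty$,
\[
\mathcal A_q(n,d)=\max_{\substack{t_1,t_2\ge1\\ t_1+t_2=d}}\Big(P_{q,\tau}(n)-\sqrt{2A_\tau B_\tau}\;n^{d-q+3/2}\Big)+O(n^{d-q+1}).
\]
In particular, for fixed $d\ge2$,
\[
\mathcal A_2(n,d)=\frac{n^d}{\lfloor d/2\rfloor!\,\lceil d/2\rceil!}\left(1-\Big\lfloor\frac d2\Big\rfloor\sqrt{\frac{2\lceil d/2\rceil}{n}}+O\Big(\frac1n\Big)\right).
\]
\end{corollary}
\begin{IEEEproof}
A sphere with $t_1=0$ or $t_2=0$ has at most $(q-1)^dn^d/d!+O(n^{d-1})$ words. By Theorem~\ref{thm:small} and~\eqref{eq:lead}, the leading coefficient for $\tau=(1,d-1)$ is larger by the factor $d/(q-1)>1$. So only $t_1,t_2\ge1$ matter in~\eqref{eq:YGS}, and Theorem~\ref{thm:small} gives the first formula. For $q=2$, the leading coefficient in~\eqref{eq:bin} is largest when $|t_1-t_2|\le1$. Among these choices, $t_1\sqrt{t_2}$ is smallest for $t_1=\lfloor d/2\rfloor$.
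\end{IEEEproof}

\end{document}
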